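\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{exam}{Example}[section]
\newtheorem{algo}{Algorithm}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Mah}{Mah}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
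\newcommand{\eps}{\varepsilon}

\title{WHOMP Random Is Hard to Beat:\\ Sharp Computational Limits of the Mean and Variance Trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The WHOMP method of Xu and Strohmer groups a sample into strata of size $c$ and sends one unit of each stratum to each of $c$ subgroups. The resulting partitions trade the spread of the subgroup means against the variance within subgroups. We determine, for every $c$, how much of this trade-off an efficient algorithm can guarantee to reach. Normalize the variance of the subgroup means so that random assignment within strata has expected value $1$. At one end, it is NP-hard to distinguish data that can be balanced perfectly from data on which every partition has value at least $1-\eps$. The same holds for the Mahalanobis criterion of rerandomization, and the construction shows that the constant $1$ in the covariance bound of the Gram--Schmidt walk is computationally optimal. The earlier lower bounds gave an unspecified positive constant. At the other end, if the value $\lambda>1$ is attainable, the threshold for efficient algorithms is a number $s_c(\lambda)\in(1,\lambda)$ given by a Gaussian variational formula. We prove NP-hardness above this curve and give an algorithm that attains it. The curve is explicit for two subgroups, and its asymptotic slope is $(2+o(1))(\log c)/c$.
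\end{abstract}

\tableofcontents

\section{Introduction}

Your trial is ready to launch. The patients are enrolled, the strata have been computed exactly, and a trustworthy colleague tells you that one of the optimal stratified assignments gives all arms the same covariate means and the same variance. Unfortunately, she does not remember which one. You could shuffle each stratum and accept the imbalance that comes with it, or you could put a computer to work. What fraction of that imbalance can you promise to remove in polynomial time? Unless $\mathrm{NP}=\mathrm{RP}$, you cannot promise even one percent.

\subsection{Motivation}

Xu and Strohmer \cite{XS} propose to split a sample $X$ of $N=Kc$ units into $c$ subgroups $X_q$ of size $K$ by minimizing
\begin{equation}\label{eq:whomp}
\sum_{q\in Q}\mathcal W_2^2(X_q,X).
\end{equation}
They call this the Wasserstein Homogeneity Partition (WHOMP). Their method has two steps. Balanced $K$-means first produces a partition $P$ into $K$ strata of size $c$. Each subgroup then receives one unit from each stratum.

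The second step leaves a large set $\cQ(P)$ of choices, which \cite[Section 4.2]{XS} arranges along a trade-off. At the \emph{anti-clustering extreme}, the subgroup means are as close as possible. At the \emph{barycenter extreme}, the target of the algorithm WHOMP Matching, the average variance within subgroups is as small as possible, and so the means are as spread out as possible. The algorithm WHOMP Random draws uniformly from $\cQ(P)$ and lands in between. The complexity discussion in \cite{XS} concerns the first step. We ask about the second:
\begin{itemize}
\item[] \emph{If the optimal strata are given for free, how far from WHOMP Random can an efficient algorithm move along the trade-off?}
\end{itemize}
We measure position by the variance of the subgroup means, in units of its average under WHOMP Random. Suppose that the values $0$ and at least $\lambda$ both occur. We show that the interval that can be guaranteed in polynomial time has endpoints exactly $1$ and $s_c(\lambda)$. In more detail:
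\begin{itemize}
\item \textbf{Two sharp lower bounds} (Sections \ref{S:2}, \ref{S:4}): No fixed fraction of the imbalance of WHOMP Random can be removed, even when all of it is avoidable and even by leaving $\cQ(P)$. In the opposite direction, passing $s_c(\lambda)$ is NP-hard for every $c\ge2$ and $\lambda>1$.
\item \textbf{Consequences for other methods} (Section \ref{S:3}): We obtain optimal hardness constants for Mahalanobis balance, for the covariance of a signed sum of vectors, and for the variance of a $c$-point Wasserstein barycenter.
\item \textbf{A matching algorithm} (Section \ref{S:5}): A semidefinite program, followed by a projection onto the doubly stochastic matrices, attains $s_c(\lambda)$.
\end{itemize}

\subsection{Related Work}

The closest results on balance come from discrepancy theory. Charikar, Newman and Nikolov \cite{CNN} proved that discrepancy zero is NP-hard to distinguish from discrepancy of order $\sqrt n$. Harshaw, S\"avje, Spielman and Zhang \cite{HSSZ} used this to argue that their design, built on the Gram--Schmidt walk \cite{BDGL}, has optimal covariate balance up to a constant. Zhang \cite[Theorem 1.1]{Z} showed that, for some $C_1>0$, it is NP-hard to decide whether a randomly signed sum of unit vectors can have covariance zero or must have covariance norm above $C_1$. See \cite{SZ} for a matrix analogue. These results identify the correct order of magnitude. They leave room for an algorithm that, say, halves the imbalance of randomization. Constant factors in variance are the usual currency of experimental design, and we close this gap.

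A second group of results concerns barycenters. Computing them to high precision is NP-hard \cite{AB}, and with a constraint on the support the transport cost is hard to approximate within $1.0013$ \cite{ISZ}. The trade-off of \cite{XS} leads to a different quantity, the variance of the barycenter. For $c=2$, computing it is the little Grothendieck problem. There the optimal ratio is $2/\pi$, by Nesterov's algorithm \cite{Nes} and the NP-hardness theorem of Bri\"et, Regev and Saket \cite{BRS}. This is the case $c=2$, $\lambda\to\infty$ of our curve. Related extensions treat the orthogonal group \cite{BKS} and kernel clustering \cite{KN}. Sharp approximation curves for Max-Cut, with hardness from Unique Games, were studied in \cite{KO,OW}.

Our methods owe much to this literature. Encoding smooth label cover in a linear subspace, and decoding labels from large coefficients, is the technique of \cite{GRSW,BRS}; see also \cite{BGGLT}. Lemma \ref{l:dichotomy} adapts it to permutations. Quadratic forms of the type ``projection minus a multiple of the identity'' appear in \cite{KO,BLT}. Our algorithm is a matrix version of clipped Gaussian rounding \cite{FL,CW}, analyzed by the method of Rietz \cite{Rie} as in \cite{BKS}. The main additions are the two constructions of Section \ref{S:4}, which pin down the value of random assignment. The first uses auxiliary units that enforce a boundedness constraint while adding almost nothing to the imbalance of a random partition.

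Our bounds are computational and worst-case, and the dimension grows with the sample. For independent random covariates in low dimension, efficient algorithms balance far better than randomization \cite{TMR}. Statistical lower bounds that apply to all designs, regardless of running time, are given in \cite{Cyt}.

\subsection{Preliminaries and Notation}

The number $c\ge2$ is fixed, and $m:=c-1$. The input consists of rational vectors $X=\{x_u\}_{u\in[N]}$ and a partition $P$ of $[N]$ into $K$ strata of size $c$. A partition $Q=\{q_1,\dots,q_c\}$ is \emph{balanced} if each subgroup has size $K$. It belongs to $\cQ(P)$ if each subgroup meets each stratum exactly once. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_F$ for the Frobenius norm, $\bar x_q$ for the mean of $X_q$, and $\Var(X_q)$ for the mean squared distance of its points from $\bar x_q$. For balanced $Q$,
\begin{equation}\label{eq:total}
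\Var(X)=V(Q)+\frac1c\sum_{q\in Q}\Var(X_q),\qquad V(Q):=\frac1c\sum_{q\in Q}|\bar x_q-\bar x|^2 .
\end{equation}
This is the trade-off of \cite{XS}. Let $\Sigma$ be the sample covariance matrix, with divisor $N-1$, and let $d_X:=\rank\Sigma$. The Mahalanobis criterion is
\[
\Mah(Q):=K\sum_{q\in Q}(\bar x_q-\bar x)^\top\Sigma^{+}(\bar x_q-\bar x),
\]
where $\Sigma^+$ is the pseudoinverse. Its mean under complete randomization is $m\,d_X$.

On $c\times c$ matrices we use the inner product $\langle A,B\rangle:=\tr(A^\top B)/m$ and its norm $\|\cdot\|$. Let $C:=\mathrm{Id}-\one\one^\top/c$, and let $\MM:=\{A:A=CAC\}$ be the space of matrices with zero row and column sums. For any map $\pi:[c]\to[c]$ put
\[
\rho(\pi)_{ai}:=\one\{\pi(i)=a\}-1/c .
\]
This matrix has zero column sums and $\|\rho(\pi)\|=1$. If $\pi$ is a permutation, then $\rho(\pi)\in\MM$ and $\rho(\pi)^\top\rho(\pi)=\rho(\pi)\rho(\pi)^\top=C$. By Birkhoff's theorem,
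\[
\cB:=\operatorname{conv}\{\rho(\pi):\pi\in S_c\}=\{D\in\MM: D_{ai}\ge-1/c\text{ for all }a,i\}.
\]
Finally, $G:=CZC/\sqrt m$, where $Z$ has independent standard normal entries. This is an isotropic Gaussian vector in $\MM$. For uniform $\pi\in S_c$, a direct calculation gives
\begin{equation}\label{eq:moments}
\E\rho(\pi)=\E G=0,\qquad \E[\rho(\pi)_{ai}\rho(\pi)_{bj}]=\E[G_{ai}G_{bj}]=C_{ab}C_{ij}/m .
\end{equation}
In particular, $\E\|BG\|^2=\|B\|^2$ for $B\in\MM$.

\medskip
Section \ref{S:2} states the lower bounds, and Section \ref{S:3} applies them to other methods. Section \ref{S:4} constructs the hard data sets. Section \ref{S:5} gives the algorithm. Supporting proofs are collected in the appendices.

\section{The Reachable Part of the Trade-off}\label{S:2}

We first set up a scale for the trade-off and a class of data on which the clustering step is trivial. We then state the main results.

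\subsection{Definition of relative imbalance}

\begin{defi}[Relative Imbalance]
Assume that $V_0:=K^{-2}\sum_{p\in P}\Var(X_p)$ is positive. The relative imbalance of a balanced partition is $I(Q):=V(Q)/V_0$. Its minimum and maximum over $\cQ(P)$ are denoted by $I_{\min}$ and $I_{\max}$.
\end{defi}

Let $Y_p$ be the matrix whose $c$ rows are the points of stratum $p$ minus their mean. A member of $\cQ(P)$ is described by permutations $\pi_p$, where the $i$th unit of stratum $p$ joins subgroup $\pi_p(i)$. Row $a$ of $\sum_p\rho(\pi_p)Y_p$ equals $K(\bar x_{q_a}-\bar x)$. Hence
\begin{equation}\label{eq:I}
I(Q)=\frac{\big|\sum_p\rho(\pi_p)Y_p\big|_F^2}{\sum_p|Y_p|_F^2}\in[0,K]\qquad\text{for }Q\in\cQ(P).
\end{equation}
WHOMP Random takes the $\pi_p$ independent and uniform, so it has $\E I(Q)=1$.

\begin{defi}[Separated Data]
The pair $(X,P)$ is separated if every distance between points of different strata exceeds $\sqrt N$ times every distance within a stratum.
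\end{defi}

\begin{lem}[WHOMP on Separated Data]\label{l:sep}
If $(X,P)$ is separated, then $P$ is the unique balanced $K$-means solution, and $\cQ(P)$ is the set of balanced partitions minimizing \eqref{eq:whomp}.
\end{lem}

The proof is in Appendix \ref{A:2}. All our hard instances are separated, so we do not rely on the general characterization in \cite[Theorem 4.1]{XS}.

\begin{defi}[Threshold Curve]
For $Y\in\MM$ let
\[
\psi(Y):=\max_{D\in\cB}\big\{2\langle Y,D\rangle-\|D\|^2\big\}=\|Y\|^2-\dist(Y,\cB)^2,\qquad h(Y):=\max_{D\in\cB}\langle Y,D\rangle .
\]
For $\lambda>1$ define
\begin{equation}\label{eq:curve}
s_c(\lambda):=1+\max_{B\in\MM}\Big\{\E\psi(BG)-\frac{\|B\|^2}{\lambda}\Big\},\qquad
\gamma_c:=\max_{B\in\MM,\ \|B\|=1}\big(\E h(BG)\big)^2 .
\end{equation}
\end{defi}

The function $\psi$ is $2$-Lipschitz and vanishes at $0$, so the first maximum is attained. The curve is a finite convex function of $1/\lambda$, and is therefore continuous.

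\begin{prop}[Shape of the Curve]\label{p:curve}
For $c\ge2$ and $\lambda>1$:
\begin{itemize}
\item[(i)] $1<s_c(\lambda)<\lambda$.
\item[(ii)] $\gamma_c\lambda\le s_c(\lambda)\le\gamma_c\lambda+1$.
\item[(iii)] $\gamma_c\le 2\log(c!)/(c-1)^2$, and $\gamma_c=(2+o(1))(\log c)/c$ as $c\to\infty$.
\item[(iv)] Let $g$ be standard normal with density $\varphi$, and let $t$ solve $\mathbb P(|g|<t)=1/\lambda$. Then
\[
s_2(\lambda)=\frac1\lambda+\frac{2\varphi(t)}{t}.
\]
\end{itemize}
\end{prop}

The proof is in Appendix \ref{A:2}.

\subsection{Lower bounds for WHOMP}

The first theorem says that WHOMP Random, which ignores the covariates once the strata are formed, already has the best guarantee on mean balance that an efficient method can have.

\begin{thm}[Perfect Balance or No Gain over Randomization]\label{th:low}
Fix $c\ge2$, $\lambda>1$ and $\eps\in(0,1)$. Given separated data $(X,P)$ with $I_{\max}\ge\lambda$ and $d_X\le N^\eps$, it is NP-hard to distinguish between the following cases:
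\begin{itemize}
\item[(a)] For some $Q\in\cQ(P)$, all subgroups have the same mean and the same variance. In particular, $I(Q)=\Mah(Q)=0$.
\item[(b)] Every balanced partition $Q$, inside or outside $\cQ(P)$, satisfies
\[
I(Q)\ge1-\eps\qquad\text{and}\qquad\Mah(Q)\ge(1-\eps)(c-1)\,d_X .
\]
\end{itemize}
\end{thm}

Toward the barycenter extreme some progress is possible, and the second theorem says how much.

\begin{thm}[Threshold at the Barycenter Extreme]\label{th:high}
Fix $c\ge2$, $\lambda>1$ and $\eps>0$.
\begin{itemize}
\item[(i)] Given separated data with $I_{\min}=0$, it is NP-hard to distinguish $I_{\max}\ge\lambda$ from $I_{\max}\le s_c(\lambda)+\eps$.
\item[(ii)] There is a randomized polynomial-time algorithm that, on any $(X,P)$ with $I_{\max}\ge\lambda$, returns $Q\in\cQ(P)$ with $\E I(Q)\ge s_c(\lambda)-\eps$.
\end{itemize}
\end{thm}

The hardness statements are proved in Section \ref{S:4}, and Theorem \ref{th:high}(ii) in Section \ref{S:5}. Together they answer the question of the introduction.

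\begin{coro}[The Reachable Interval]\label{co:range}
Consider separated data with $I_{\min}=0$ and $I_{\max}\ge\lambda$, and randomized polynomial-time algorithms with output in $\cQ(P)$. For every $\eps>0$, each of the guarantees $\E I\le1$ and $\E I\ge s_c(\lambda)-\eps$ can be achieved. Unless $\mathrm{NP}=\mathrm{RP}$, neither $\E I\le1-\eps$ nor $\E I\ge s_c(\lambda)+\eps$ can be achieved.
\end{coro}

\begin{proof}
The positive statements follow from WHOMP Random and Theorem \ref{th:high}(ii). If $\E I\le1-\eps$, then $I<1-\eps/2$ with probability at least $\eps/2$. If $\E I\ge s_c(\lambda)+\eps$, then by \eqref{eq:I} we have $I>s_c(\lambda)+\eps/2$ with probability at least $\eps/(2K)$. In either case, repeating the algorithm and evaluating $I$ solves one of the NP-hard problems above, taken with parameter $\eps/3$, with one-sided error.
\end{proof}

\begin{exam}[Two Arms and Twenty Arms]
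Proposition \ref{p:curve} gives $s_2(2)\approx1.44$ and $s_2(10)\approx6.40$, whereas $s_{20}(10)<3.35$. For fixed $\lambda$ we have $s_c(\lambda)\to1$ as $c\to\infty$. With many arms, the reachable interval thus shrinks to the value that WHOMP Random already provides.
\end{exam}

\section{Consequences for Related Partition Methods}\label{S:3}

\subsection{Anti-clustering and Rerandomization}

Anti-clustering \cite{Spa} with equal group sizes maximizes $\sum_q\Var(X_q)$. By \eqref{eq:total} this amounts to minimizing $V(Q)$. In \cite[Section 3.4]{XS}, random selection from the $K$-means strata is proposed as a way to estimate its solution. Theorem \ref{th:low} shows that no efficient method can always recover a fixed fraction of the gap between that estimate and the optimum, unless $\mathrm{NP}=\mathrm{RP}$.

Rerandomization \cite{MR} accepts an assignment when $\Mah(Q)$ falls below a threshold. By the same theorem, finding an acceptable assignment is NP-hard as soon as the threshold is a fixed fraction, less than one, of the mean under complete randomization. This holds even when an assignment with $\Mah(Q)=0$ exists. Since $\Mah$ is affine invariant, standardizing the covariates does not help.

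\subsection{The Gram--Schmidt Walk}

Given vectors $v_1,\dots,v_n$ of norm at most $1$, the Gram--Schmidt walk samples signs $\xi_i$ with mean zero and $\|\Cov(\sum_i\xi_iv_i)\|_{\mathrm{op}}\le1$ in polynomial time \cite{HSSZ}. We show that the constant cannot be lowered on inputs whose optimum is zero.

\begin{thm}[Sharp Hardness for Signed Sums]\label{th:gsw}
Fix $\eps\in(0,1)$ and an odd integer $k\ge1$. Suppose that rational vectors $v_i$ with $|v_i|\le1$ are given, and that $\sum_iv_iv_i^\top$ is $k$ times an orthogonal projection of rank $d\ge1$. It is NP-hard to distinguish between the following cases:
\begin{itemize}
\item[(a)] $\sum_i\xi_iv_i=0$ for some $\xi\in\{\pm1\}^n$.
\item[(b)] $|\sum_i\xi_iv_i|^2\ge(1-\eps)d$ for every $\xi\in\{\pm1\}^n$.
\end{itemize}
The minimum of $\|\Cov(\sum_i\xi_iv_i)\|_{\mathrm{op}}$ over random signs with mean zero is $0$ in case (a) and at least $1-\eps$ in case (b).
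\end{thm}

The proof is in Appendix \ref{A:3}. All leverage scores of these vectors are at most $1/k$, and independent signs give covariance norm $k$. The walk therefore improves on independent signs by a factor $k$, and any larger factor is NP-hard to guarantee.

\subsection{Barycenter Matching}

WHOMP Matching uses a barycenter of the strata with $c$ equally weighted atoms. Accordingly, let $\bar X_P$ minimize $\sum_p\mathcal W_2^2(X_p,\cdot)$ among such measures. By Birkhoff's theorem the optimal couplings can be taken to be permutations. For given permutations, the best atoms are the subgroup means. With \eqref{eq:total} this gives $\Var(\bar X_P)=V_0I_{\max}$, as in \cite[Theorem 4.2]{XS}.

\begin{coro}[Variance of the Barycenter]\label{co:bary}
For every $c\ge2$ and $\eps>0$, the quantity $\Var(\bar X_P)$ can be approximated with ratio $\gamma_c-\eps$ in randomized polynomial time. Approximating it with ratio $\gamma_c+\eps$ is NP-hard.
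\end{coro}

The proof is in Appendix \ref{A:3}.

\section{NP-hardness of the Two Extremes}\label{S:4}

Both reductions start from a linear space of matrix-valued functions. In one case the space contains a function whose values are permutations. In the other, every function in it is distributed almost like a mixture of centered Gaussians.

\subsection{Planted Permutations or Gaussian Mixtures}

Let $\Omega$ be a finite set on which $S_c$ acts. Call a subspace $\cH_0\subset\R^{\Omega\times[c]}$ \emph{admissible} if it is invariant under the action on $\Omega$, and every $\ell\in\cH_0$ satisfies
\[
\sum_i\ell(\omega,i)=0\ \text{ for all }\omega,\qquad\sum_\omega\ell(\omega,i)=0\ \text{ for all }i .
\]
Let $\cH$ be the space of functions $L:\Omega\to\MM$ whose rows $(\omega,i)\mapsto L(\omega)_{ai}$ all belong to $\cH_0$. We write $\|L\|_2^2:=\E_\omega\|L(\omega)\|^2$, with $\omega$ uniform. Constant functions are orthogonal to $\cH$.

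\begin{lem}[Planted or Gaussian]\label{l:dichotomy}
Fix $c\ge2$ and $\delta>0$. Given $\Omega$ and a rational basis of an admissible $\cH_0$, it is NP-hard to distinguish between the following cases:
\begin{itemize}
\item \emph{Planted:} There are permutations $\pi_\omega$, with $\pi_{\tau\omega}=\tau\circ\pi_\omega$ for all $\tau\in S_c$, such that $\omega\mapsto\rho(\pi_\omega)$ belongs to $\cH$.
\item \emph{Gaussian:} For every $L\in\cH$ there is a random $B\in\MM$, independent of $G$, such that $\E\|B\|^2=\|L\|_2^2$ and
\begin{equation}\label{eq:gauss}
\big|\E_\omega\phi(L(\omega))-\E\phi(BG)\big|\le\delta\|L\|_2\quad\text{for all $1$-Lipschitz }\phi:\MM\to\R .
\end{equation}
\end{itemize}
\end{lem}

The proof is in Appendix \ref{A:4}. We turn such a subspace into data as follows.

The units are triples $u=(\omega,j,i)\in\Omega\times J\times[c]$, where $J$ is an index set of copies. A stratum consists of the $c$ units with given $(\omega,j)$. We will choose a symmetric rational $N\times N$ matrix $T$ and put
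\[
z_u:=Te_u,\qquad x_u:=\big(z_u,\ \Theta\,p(u)\big).
\]
Here $e_u$ is a standard basis vector, $p(u)\in[K]$ numbers the strata, and $\Theta$ is an integer larger than $\sqrt N\max_{u,u'}|z_u-z_{u'}|$. These data are separated. The last coordinate does not affect $V_0$, and it has the same distribution in all subgroups of any $Q\in\cQ(P)$.

Given vectors $f_1,\dots,f_c\in\R^N$ with sum zero, collect them in the matrices $F(\omega,j)_{ai}:=f_a(\omega,j,i)$. For a positive integer $M$ specified below, define
\[
\cE(F):=\frac1{m|\Omega|M}\sum_{a=1}^c|Tf_a|^2 .
\]
A balanced partition corresponds to $f_a=\one_{q_a}-\one/c$. In that case each $F(\omega,j)$ equals $\rho(\pi)$ for some map $\pi:[c]\to[c]$, so it has norm $1$. Moreover $Tf_a=K(\bar z_{q_a}-\bar z)$. Let $\cE_0$ be the mean of $\cE$ under WHOMP Random, which will be positive in both constructions. Then
\begin{equation}\label{eq:IE}
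I(Q)\ge\cE(F)/\cE_0\quad\text{for balanced $Q$, with equality for }Q\in\cQ(P).
\end{equation}
Two members of $\cQ(P)$ play a special role. The \emph{constant partition} has $F\equiv\rho(\mathrm{id})=C$. In the planted case, the \emph{planted partition} has $F(\omega,j)=\rho(\pi_\omega)$.

\subsection{The Anti-clustering Extreme}\label{S:low}

Take $J=J_0\sqcup J_1$, with $|J_0|=M$ and $|J_1|=\Lambda M$ for a positive integer $\Lambda$. In this subsection a bar on $f$ or $F$ denotes the average over $j\in J_1$. Define
\[
\cK:=\big\{f\in\R^N:\ \text{for some }\ell\in\cH_0,\ \ f(\cdot,j,\cdot)=\ell\text{ for all }j\in J_0\text{ and }\bar f=\ell\big\},
\]
and let $T$ be the orthogonal projection onto $\cK^\perp$. It is rational and can be computed in time polynomial in $N$ and the input size. The vectors of $\cK$ with $\ell=0$ form a space of codimension $c|\Omega|(M+1)$. Therefore
\begin{equation}\label{eq:rank}
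\rank T\le c|\Omega|(M+1),
\end{equation}
however large $\Lambda$ is. The distance from $f$ to $\cK$ is given by
\[
|Tf|^2=\min_{\ell\in\cH_0}\Big\{\sum_{j\in J_0}|f(\cdot,j,\cdot)-\ell|^2+\Lambda M\,|\bar f-\ell|^2\Big\}.
\]
The minimizer is unique and linear in $f$. If $\sum_af_a=0$, the $c$ minimizers also sum to zero, so they are the rows of an element of $\cH$. It follows that
\begin{equation}\label{eq:Elow}
\cE(F)=\min_{L\in\cH}\Big\{\E_{\omega,\,j\in J_0}\|F(\omega,j)-L(\omega)\|^2+\Lambda\|\bar F-L\|_2^2\Big\}.
\end{equation}
Under WHOMP Random, $\E\|\bar F\|_2^2=1/(\Lambda M)$. Choosing $L=0$ in \eqref{eq:Elow} gives
\begin{equation}\label{eq:E0}
\cE_0\le1+1/M .
\end{equation}

The copies in $J_1$ thus cost a random partition almost nothing. Their purpose is to force $L$ to be nearly bounded. A centered Gaussian can be nearly bounded only if it is small, and a small $L$ leaves the first term of \eqref{eq:Elow} close to $1$. The next lemma makes this precise. The parameter $k$ is needed only for Theorem \ref{th:gsw}.

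\begin{lem}[No Gain in the Gaussian Case]\label{l:rigid}
For $c\ge2$, $k\ge1$ and $\alpha\in(0,1)$ there are $\delta>0$ and $\Lambda_0$ with the following property. In the Gaussian case with parameter $\delta$, for all $M\ge1$ and $\Lambda\ge\Lambda_0$, every $F$ with zero column sums and $1\le\|F(\omega,j)\|\le k$ for all $(\omega,j)$ satisfies $\cE(F)\ge1-5\alpha$.
\end{lem}

\begin{proof}
Define $\kappa$ by
\[
\kappa^{-1}:=\min_{B\in\MM,\ \|B\|=1}\E\big(\|BG\|-k/\alpha\big)_+ .
\]
Each $BG$ here is a nonzero Gaussian vector with second moment $1$. By compactness the minimum lies in $(0,1]$. We claim that
\begin{equation}\label{eq:tail}
\E\|BG\|\le\alpha+\kappa\,\E(\|BG\|-k)_+\qquad\text{for all }B\in\MM .
\end{equation}
The left side is at most $b:=\|B\|$, which settles the case $b\le\alpha$. If $b>\alpha$, then
\[
\E(\|BG\|-k)_+\ge b\,\E\big(\|b^{-1}BG\|-k/\alpha\big)_+\ge b/\kappa ,
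\]
and \eqref{eq:tail} follows. By conditioning, it also holds for random $B$ independent of $G$.

Set $\delta:=\alpha/(\kappa(k+1))$ and $\Lambda_0:=\kappa^2/\alpha$. Let $L$ attain the minimum in \eqref{eq:Elow}. If $\|L\|_2\ge k+1$, the first term there is at least $1$ by the triangle inequality. Otherwise put $w:=\E_\omega(\|L(\omega)\|-k)_+$. The function $Y\mapsto\|Y\|-\kappa(\|Y\|-k)_+$ is $\kappa$-Lipschitz, so \eqref{eq:gauss} and \eqref{eq:tail} give
\[
\E_\omega\|L(\omega)\|\le\alpha+\kappa\delta(k+1)+\kappa w=2\alpha+\kappa w .
\]
Since $\|F\|\ge1$, we have $\|F-L\|^2\ge1-2\|L\|$ pointwise. Since $\|\bar F\|\le k$ pointwise, we have $\|\bar F-L\|_2\ge w$. Hence
\[
\cE(F)\ge1-4\alpha-2\kappa w+\Lambda w^2\ge1-4\alpha-\kappa^2/\Lambda\ge1-5\alpha .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:low}]
Let $\alpha=\eps/8$, $k=1$ and $M=\lceil1/\alpha\rceil$. Take $\delta$ and $\Lambda_0$ from Lemma \ref{l:rigid}, and an instance of Lemma \ref{l:dichotomy} with this $\delta$. Choose an integer $\Lambda$, polynomially bounded in $|\Omega|$, with
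\[
\Lambda\ge\max\big\{\Lambda_0,\ 2\lambda,\ (c|\Omega|(M+2))^{1/\eps}\big\}.
\]
The reduction then runs in polynomial time. By \eqref{eq:rank},
\begin{equation}\label{eq:dX}
d_X\le\rank T+1\le c|\Omega|(M+2)\le N^\eps .
\end{equation}
The constant partition is orthogonal to $\cH$, so \eqref{eq:Elow} gives it the value $\cE=1+\Lambda$. Thus $\cE_0>0$, and \eqref{eq:IE} and \eqref{eq:E0} give $I_{\max}\ge(1+\Lambda)/2\ge\lambda$.

\emph{Planted case.} For the planted partition every $f_a$ lies in $\cK$, so the subgroup means coincide. For $\tau\in S_c$, the permutation of units $(\omega,j,i)\mapsto(\tau\omega,j,i)$ preserves $\cK$. It therefore commutes with $T$ and preserves $|z_u|$. It also maps $q_a$ onto $q_{\tau(a)}$. Hence $\sum_{u\in q_a}|x_u|^2$ does not depend on $a$, and the subgroup variances coincide as well. This is (a).

\emph{Gaussian case.} Let $Q$ be balanced. Lemma \ref{l:rigid}, \eqref{eq:IE} and \eqref{eq:E0} give
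\[
I(Q)\ge\frac{1-5\alpha}{1+\alpha}\ge1-\eps .
\]
Let $\Pi$ be the orthogonal projection of $\R^N$ onto the span of $\one$ and the columns of the data matrix. Since $f_a\perp\one$, the definition of $\Mah$ can be written as
\[
\Mah(Q)=\frac{N-1}{K}\sum_a|\Pi f_a|^2 .
\]
The columns of $T$ are among the columns of the data matrix, so $|\Pi f_a|\ge|Tf_a|$. Using \eqref{eq:dX},
\[
\frac{\Mah(Q)}{m\,d_X}\ge\Big(1-\frac1N\Big)\frac{M}{M+2}\,\cE(F)\ge(1-\alpha)(1-2\alpha)(1-5\alpha)\ge1-\eps .
\]
This is (b).
\end{proof}

\subsection{The Barycenter Extreme}

Here we reward correlation with $\cH$, and we also reward disagreement between copies. The competition between these two terms produces the function $\psi$.

\begin{proof}[Proof of Theorem \ref{th:high}(i)]
By continuity, choose $\mu>\lambda$ with $\sqrt\mu$ rational and $s_c(\mu)\le s_c(\lambda)+\eps/3$. Apply Lemma \ref{l:dichotomy} with $\delta=\eps/(6\mu)$. Take $J=[M]$ with $M\ge2$, and let a bar now denote the average over all of $J$.

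Let $\Pi_1$ be the orthogonal projection onto the vectors that do not depend on $j$ and belong to $\cH_0$ as functions of $(\omega,i)$. Let $\Pi_2$ be the orthogonal projection onto $\{f:\bar f=0\}$. These two spaces are orthogonal. Put
\[
T:=\sqrt\mu\,\Pi_1+\Pi_2 .
\]
For $Q\in\cQ(P)$ we have $\bar F(\omega)\in\cB$. Projecting each row of $\bar F$ onto $\cH_0$ preserves zero column sums, so it gives the orthogonal projection $\Pi_{\cH}\bar F$ onto $\cH$. Since $\E_j\|F-\bar F\|^2=1-\|\bar F\|^2$,
\begin{equation}\label{eq:Ehigh}
\cE(F)=\mu\|\Pi_{\cH}\bar F\|_2^2+1-\|\bar F\|_2^2 .
\end{equation}
Under WHOMP Random, $\E\|\bar F\|_2^2=1/M$. Hence $1-1/M\le\cE_0\le1+\mu/M$. The constant partition has $\cE=0$, so $I_{\min}=0$.

\emph{Planted case.} The planted partition has $\cE=\mu$. Thus $I_{\max}\ge\mu/(1+\mu/M)$.

\emph{Gaussian case.} Let $Q\in\cQ(P)$ and $L:=\mu\,\Pi_{\cH}\bar F$. Then $\|L\|_2\le\mu$ and
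\[
\mu\|\Pi_{\cH}\bar F\|_2^2=2\,\E_\omega\langle L,\bar F\rangle-\|L\|_2^2/\mu .
\]
Let $B$ be the random matrix that Lemma \ref{l:dichotomy} associates with $L$. From \eqref{eq:Ehigh},
\begin{align*}
\cE(F)&=1+\E_\omega\big[2\langle L,\bar F\rangle-\|\bar F\|^2\big]-\|L\|_2^2/\mu\\
&\le1+\E_\omega\psi(L(\omega))-\|L\|_2^2/\mu\\
&\le1+\E\big[\psi(BG)-\|B\|^2/\mu\big]+2\delta\mu\\
&\le s_c(\mu)+2\delta\mu\ \le\ s_c(\lambda)+2\eps/3 .
\end{align*}
The second line uses $\bar F(\omega)\in\cB$. The third uses \eqref{eq:gauss} for the $2$-Lipschitz function $\psi$. The fourth follows by conditioning on $B$. Thus $I_{\max}\le(s_c(\lambda)+2\eps/3)/(1-1/M)$.

For a large enough constant $M$, the first case has $I_{\max}\ge\lambda$ and the second has $I_{\max}\le s_c(\lambda)+\eps$.
\end{proof}

\section{Algorithm Design}\label{S:5}

The algorithm below replaces the uniform shuffle in each stratum by a biased one, and correlates the biases across strata through a semidefinite program. It has a parameter $B\in\MM$.

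\begin{algo}[Biased Selection from Strata]\label{algo}
\mbox{}

\noindent\textbf{Input:} centered strata $\{Y_p\}_{p\in P}$, scaled so that $\sum_p|Y_p|_F^2=1$, and $B\in\MM$.

\noindent\textbf{Step 1:} Maximize $|\sum_pU_pY_p|_F^2$ over matrices $U_p\in\R^{N\times c}$ with $U_p^\top U_p=C$. This is a semidefinite program in the blocks $U_p^\top U_{p'}$. Call its value $\lambda^*$.

\noindent\textbf{Step 2:} Draw $W\in\R^{c\times N}$ with independent standard normal entries. Put $G_p:=CWU_p/\sqrt m$, and let $D_p$ be the point of $\cB$ nearest to $BG_p$.

\noindent\textbf{Step 3:} Given $W$, draw independent permutations $\pi_p$ with $\E[\rho(\pi_p)\mid W]=D_p$, using a Birkhoff decomposition.

\noindent\textbf{Output:} the partition $Q\in\cQ(P)$ described by $\{\pi_p\}$.
\end{algo}

The matrices $\rho(\pi_p)$, padded with zero rows, are feasible in Step 1. Hence $\lambda^*\ge I_{\max}$.

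\begin{prop}[Rounding Guarantee]\label{p:round}
Algorithm \ref{algo} puts each unit in each subgroup with probability $1/c$, and
\[
\E I(Q)\ge1+\E\psi(BG)-\|B\|^2/\lambda^* .
\]
\end{prop}

\begin{proof}
Each $G_p$ is a centered Gaussian matrix with the covariance in \eqref{eq:moments}, so it has the law of $G$. Let $D$ be the point of $\cB$ nearest to $BG$. Permuting columns is an isometry of $\MM$ that preserves $\cB$ and the law of $G$, and it commutes with left multiplication by $B$. The law of $(D,G)$ is therefore invariant under simultaneous column permutations. Since $D$ has zero row sums, $\E D=0$, which proves the first claim.

A $c\times c$ matrix with zero row sums that is invariant under simultaneous permutations of rows and columns is a multiple of $C$. Apply this to $\E D^\top D$ and, for fixed $a,b$, to $(\E D_{ai}G_{bj})_{i,j}$. Taking traces identifies the multiples:
\begin{equation}\label{eq:schur}
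\E D^\top D=(\E\|D\|^2)\,C,\qquad\E[D_{ai}G_{bj}]=A_{ab}C_{ij}/m,\qquad A:=\E DG^\top\in\MM .
\end{equation}
By \eqref{eq:moments}, $\E[(AG)_{ai}G_{bj}]$ also equals $A_{ab}C_{ij}/m$. So the entries of $D_p-AG_p$ are orthogonal in $L^2$ to those of $G_p$. They are functions of $G_p$, and $\E[G_{p'}\mid G_p]$ is linear in $G_p$. Hence they are orthogonal to the entries of every $G_{p'}$. By Pythagoras' theorem,
\[
\E\Big|\sum_pD_pY_p\Big|_F^2\ge\E\Big|\sum_pAG_pY_p\Big|_F^2=\frac1m\,\E\Big|AW\sum_pU_pY_p\Big|_F^2=\lambda^*\|A\|^2 .
\]
Conditional independence in Step 3 and \eqref{eq:schur} now give
\[
\E I(Q)=\E\Big|\sum_pD_pY_p\Big|_F^2+\sum_p\big(|Y_p|_F^2-\E|D_pY_p|_F^2\big)\ge\lambda^*\|A\|^2+1-\E\|D\|^2 .
\]
Finally, $\lambda^*\|A\|^2\ge2\langle A,B\rangle-\|B\|^2/\lambda^*$ and $\langle A,B\rangle=\E\langle D,BG\rangle$. Since $2\langle D,BG\rangle-\|D\|^2=\psi(BG)$, the bound follows.
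\end{proof}

\begin{proof}[Proof of Theorem \ref{th:high}(ii)]
Let $B$ attain the first maximum in \eqref{eq:curve}. It depends only on $c$ and $\lambda$. Since $\lambda^*\ge\lambda$, Proposition \ref{p:round} gives $\E I(Q)\ge s_c(\lambda)$. The nearest-point map is Lipschitz, and $\E[I(Q)\mid W]$ is a quadratic function of the bounded matrices $D_p$ with bounded coefficients. Carrying out the steps to inverse polynomial precision therefore loses at most $\eps$.
\end{proof}

\section*{Future Directions}

\begin{itemize}
\item \textbf{The optimal matrix}: Is the maximum in \eqref{eq:curve} always attained at a multiple of $C$? This is trivial for $c=2$. The proof of Proposition \ref{p:curve} shows that $B=C$ is asymptotically optimal for $\gamma_c$.
\item \textbf{Few covariates}: Theorem \ref{th:low} uses data of dimension $N^\eps$. It would be useful to know the smallest growth rate of the dimension for which its conclusion holds.
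\end{itemize}

\appendix

\section{Appendix: Proofs of Results in Section \ref{S:2}}\label{A:2}

\subsection{Proof of Lemma \ref{l:sep}}

\begin{proof}
Let $\Delta$ be the largest distance within a stratum and $\Delta'$ the smallest distance between strata, so that $\Delta'^2>N\Delta^2$.

The variance of a $c$-point set is $c^{-2}$ times the sum of squared distances over unordered pairs. Hence $\sum_p\Var(X_p)\le Km\Delta^2/(2c)$. Any other balanced clustering has a cluster that contains at least $m$ pairs from different strata. The variance of that cluster is at least $m\Delta'^2/c^2>Km\Delta^2/c$. So $P$ is the unique optimum.

By Birkhoff's theorem, $\mathcal W_2^2(X_q,X)$ is attained by a $c$-to-one map from $X$ to $X_q$. Let $Q\in\cQ(P)$. The unique map that stays within strata costs at most $\Delta^2$, and any other map costs at least $\Delta'^2/N>\Delta^2$. The objective \eqref{eq:whomp} therefore equals
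\[
\frac1N\sum_{p}\sum_{u,u'\in p}|x_u-x_{u'}|^2\le c\Delta^2 ,
\]
which does not depend on $Q$. If $Q$ is balanced and not in $\cQ(P)$, then some subgroup misses a stratum. That subgroup alone costs at least $\Delta'^2/K>c\Delta^2$.
\end{proof}

\subsection{Proof of Proposition \ref{p:curve}}

\begin{proof}
(i) The origin is an interior point of $\cB$ in $\MM$. Hence $\E\dist(bG,\cB)^2=o(b^2)$ as $b\to0$. Taking $B=bC$ gives $s_c(\lambda)\ge1+(1-1/\lambda)b^2-o(b^2)$, which exceeds $1$ for small $b>0$. In particular a maximizer $B$ in \eqref{eq:curve} is nonzero.

Since $\cB$ lies in the unit ball, $\psi(Y)\le\Psi(\|Y\|^2)$, where $\Psi(y)=y$ for $y\le1$ and $\Psi(y)=2\sqrt y-1$ for $y\ge1$. The function $\Psi$ is concave, and strictly so on $[1,\infty)$. As $\|BG\|$ is unbounded, Jensen's inequality is strict:
\[
s_c(\lambda)<1+\Psi(\|B\|^2)-\|B\|^2/\lambda\le\lambda .
\]

(ii) We have $2h-1\le\psi\le2h$. Since $h$ is nonnegative and positively homogeneous,
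\[
\max_B\big\{2\E h(BG)-\|B\|^2/\lambda\big\}=\max_{b\ge0}\big\{2b\sqrt{\gamma_c}-b^2/\lambda\big\}=\gamma_c\lambda .
\]

(iii) Let $\|B\|=1$. Each of the $c!$ variables $\langle BG,\rho(\pi)\rangle=\langle G,B^\top\rho(\pi)\rangle$ is centered normal with variance $1/m^2$. Hence $\E h(BG)\le\sqrt{2\log c!}/m$. For the lower bound take $B=C$, which gives
\[
\E h(G)=m^{-3/2}\,\E\max_{\pi\in S_c}\sum_iZ_{\pi(i),i}.
\]
Choose $\pi(1),\pi(2),\dots$ greedily among the unused rows. The columns are independent, so the expected sum is $\sum_{n=1}^ca_n$, where $a_n\sim\sqrt{2\log n}$ is the expected maximum of $n$ independent standard normals. Thus $\E h(G)\ge(1-o(1))\sqrt{2(\log c)/c}$.

(iv) For $c=2$ we identify $\MM$ with $\R$, $\cB$ with $[-1,1]$ and $G$ with $g$. Then $\psi(y)=\Psi(y^2)$. Gaussian integration by parts gives, for $b>0$,
\[
\frac{d}{db}\Big(\E\psi(bg)-\frac{b^2}\lambda\Big)=2b\Big(\mathbb P(|g|<1/b)-\frac1\lambda\Big).
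\]
The maximum is therefore at $b=1/t$. There,
\[
\E\psi(bg)=b^2\Big(\frac1\lambda-2t\varphi(t)\Big)+4b\varphi(t)-\Big(1-\frac1\lambda\Big),
\]
and substitution in \eqref{eq:curve} gives the formula.
\end{proof}

\section{Appendix: Proofs of Results in Section \ref{S:3}}\label{A:3}

\subsection{Proof of Theorem \ref{th:gsw}}

\begin{proof}
Use the construction of Section \ref{S:low} with $c=2$, $\alpha=\eps/6$ and $M=\lceil1/\alpha\rceil$. Take $\delta$ and $\Lambda=\lceil\Lambda_0\rceil$ from Lemma \ref{l:rigid} for the given $k$. The list $(v_i)$ consists of $k$ copies of each $z_u=Te_u$. Then $|v_i|\le1$ and $\sum_iv_iv_i^\top=kT$. The rank $d$ of $T$ is positive because the constant partition has $\cE>0$, and $d\le2|\Omega|(M+1)$ by \eqref{eq:rank}.

A signed sum equals $Ty$, where $y_u$ is the sum of the signs of the copies of $z_u$. In the planted case, give all copies of $z_u$ the sign $2f_1(u)$, where $f_1$ comes from the planted partition. Then $y\in\cK$ and $Ty=0$.

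Now consider the Gaussian case. Since $k$ is odd, $1\le|y_u|\le k$ for every choice of signs. Put $f_1=y/2$ and $f_2=-y/2$. Then $\|F(\omega,j)\|^2$ is the average of the two values of $y_u^2$ in the stratum $(\omega,j)$, so it lies in $[1,k^2]$. Lemma \ref{l:rigid} gives
\[
|Ty|^2=2|\Omega|M\,\cE(F)\ge(1-5\alpha)\frac{M}{M+1}\,d\ge(1-\eps)d .
\]

In case (a), a uniform choice between $\xi$ and $-\xi$ gives a signed sum with covariance zero. In case (b), the covariance has rank at most $d$ and trace at least $(1-\eps)d$. Its norm is therefore at least $1-\eps$.
\end{proof}

\subsection{Proof of Corollary \ref{co:bary}}

\begin{proof}
Let $B_*$ attain the maximum that defines $\gamma_c$. After Step 1 of Algorithm \ref{algo}, take $B=\lambda^*\sqrt{\gamma_c}\,B_*$. Proposition \ref{p:round} and $\psi\ge2h-1$ give $\E I(Q)\ge\gamma_c\lambda^*\ge\gamma_cI_{\max}$. Since $I(Q)\le I_{\max}$, the best of $O(1/\eps)$ runs has ratio at least $\gamma_c-\eps$ with probability at least $2/3$.

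For the lower bound, apply Theorem \ref{th:high}(i) with error $1$ and with $\lambda>2/\eps$. By Proposition \ref{p:curve}(ii), the ratio between the two cases is at most $(\gamma_c\lambda+2)/\lambda<\gamma_c+\eps$.
\end{proof}

\section{Appendix: Proofs of Results in Section \ref{S:4}}\label{A:4}

\subsection{Proof of Lemma \ref{l:dichotomy}}

A label cover instance consists of a regular graph with vertex set $\cV$, and maps $\chi_{e,v}:[R]\to[R']$ for each edge $e$ and each endpoint $v$ of $e$. A labeling $r:\cV\to[R]$ satisfies the edge $e=vw$ if $\chi_{e,v}(r(v))=\chi_{e,w}(r(w))$. We use the following theorem of \cite{GRSW}, in the form stated in \cite[Section 2]{BRS}.

\begin{thm}[Smooth Label Cover]\label{th:slc}
For every $\zeta>0$ there is an integer $t=t(\zeta)$ such that, for every $\eta>0$, there are integers $R,R'$ for which the following holds. It is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which every labeling satisfies less than a fraction $\zeta$ of the edges. This remains true for instances with the following properties:
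\begin{itemize}
\item[(1)] For each vertex $v$ and distinct labels $r,r'$, at most a fraction $\eta$ of the edges $e$ at $v$ have $\chi_{e,v}(r)=\chi_{e,v}(r')$.
\item[(2)] Every fiber of every $\chi_{e,v}$ has at most $t$ elements.
\item[(3)] For every $\theta>0$, any set containing a fraction $\theta$ of the vertices induces at least a fraction $\theta^2/2$ of the edges.
\end{itemize}
\end{thm}

\begin{proof}[Proof of Lemma \ref{l:dichotomy}]
Let $\theta\in(0,1/2)$ be a constant, chosen at the end in terms of $c$ and $\delta$. Apply Theorem \ref{th:slc} with $\zeta=\theta^8/64$ and $\eta=\theta^8/(1024\,t^4)$.

\emph{Step 1: the subspace.} Let $\Omega:=\cV\times S_c^R$, with the action $\tau(v,\sigma):=(v,(\tau\circ\sigma_r)_{r\in[R]})$. Let $\cH_0$ consist of the functions
\[
\ell((v,\sigma),i)=\sum_{r=1}^Rb_{v,r}(\sigma_r(i)),
\]
where each $b_{v,r}\in\R^c$ has coordinate sum zero and
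\begin{equation}\label{eq:constraint}
\sum_{r:\,\chi_{e,v}(r)=y}b_{v,r}=\sum_{r:\,\chi_{e,w}(r)=y}b_{w,r}\qquad\text{for all edges $e=vw$ and all }y\in[R'].
\end{equation}
As $c$ and $R$ are constants, a rational basis can be computed in polynomial time. The action replaces each $b_{v,r}$ by $b_{v,r}\circ\tau$, which preserves \eqref{eq:constraint}. The sums of $\ell$ over $i$ and over $\sigma$ vanish. So $\cH_0$ is admissible.

Stacking the coefficients of the rows, we can write any $L\in\cH$ as
\begin{equation}\label{eq:L}
L(v,\sigma)=\sum_rB_{v,r}\,\rho(\sigma_r),
\end{equation}
where the matrices $B_{v,r}$ have zero row sums and satisfy \eqref{eq:constraint}. Since $L=CL$, we may replace $B_{v,r}$ by $CB_{v,r}$ and assume $B_{v,r}\in\MM$. Conversely, every such family of matrices in $\MM$ defines an element of $\cH$.

\emph{Step 2: satisfiable instances.} Suppose that the labeling $r(\cdot)$ satisfies all edges. Take $B_{v,r(v)}=C$, and let all other coefficients vanish. Then \eqref{eq:constraint} holds and $L(v,\sigma)=\rho(\sigma_{r(v)})$. This is the planted case, with $\pi_{(v,\sigma)}=\sigma_{r(v)}$.

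\medskip
From now on, suppose that every labeling satisfies less than a fraction $\zeta$ of the edges. Let $L\in\cH$. The case $L=0$ is trivial, and by scaling we may assume $\|L\|_2=1$. Put $\beta_v^2:=\sum_r\|B_{v,r}\|^2$. The terms of \eqref{eq:L} are independent and centered, so $\beta_v^2=\E_\sigma\|L(v,\sigma)\|^2$ and $\E_v\beta_v^2=1$. Call $v$ \emph{heavy} if $\|B_{v,r}\|\ge\theta$ for some $r$.

\emph{Step 3: less than a fraction $2\theta$ of the vertices are heavy.} This is the decoding argument of \cite{GRSW,BRS}, with matrix coefficients. Suppose the claim fails. By Markov's inequality, the set $\cV'$ of heavy vertices with $\beta_v^2\le1/\theta$ contains at least a fraction $\theta$ of $\cV$. For $v\in\cV'$ let
\[
A_v:=\{r:\|B_{v,r}\|\ge\theta/2\},\qquad A'_v:=\{r:\|B_{v,r}\|\ge\theta/(4t)\}.
\]
Then $\emptyset\ne A_v\subset A'_v$, $|A_v|\le4/\theta^3$ and $|A'_v|\le16t^2/\theta^3$.

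Call an edge $e=vw$ inside $\cV'$ \emph{good} if $\chi_{e,v}$ is injective on $A'_v$ and $\chi_{e,w}$ is injective on $A'_w$. By (1) and a union bound over pairs of labels and both endpoints, the edges inside $\cV'$ that are not good make up at most a fraction $\eta(16t^2/\theta^3)^2=\theta^2/4$ of all edges. By (3), at least a fraction $\theta^2/4$ of all edges are good.

Let $e=vw$ be good. Choose $r$ with $\|B_{v,r}\|\ge\theta$ and let $y=\chi_{e,v}(r)$. The other labels in this fiber lie outside $A'_v$. By (2), the sum of the coefficients at $v$ over the fiber has norm at least $3\theta/4$. By \eqref{eq:constraint}, so does the sum at $w$ over the fiber of $y$. That fiber contains at most one label of $A'_w$, and its remaining labels contribute at most $\theta/4$ in norm. It must therefore contain a label of $A_w$.

Now label each $v\in\cV'$ independently and uniformly from $A_v$, and label the other vertices arbitrarily. Each good edge is satisfied with probability at least $\theta^6/16$. Some labeling therefore satisfies at least a fraction $\theta^8/64=\zeta$ of the edges, which is a contradiction.

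\emph{Step 4: Gaussian approximation.} Let $B_v:=(\sum_rB_{v,r}B_{v,r}^\top)^{1/2}$. Then $B_v\in\MM$ and $\|B_v\|=\beta_v$. If $G_1,\dots,G_R$ are independent copies of $G$, then \eqref{eq:moments} shows that $\sum_rB_{v,r}G_r$ and $B_vG$ have the same covariance, and hence the same law. For a $1$-Lipschitz function $\phi$ put
\[
\mathrm{err}_v:=\big|\E_\sigma\phi(L(v,\sigma))-\E\phi(B_vG)\big| .
\]
Comparing both terms with $\phi(0)$ gives $\mathrm{err}_v\le2\beta_v$ for every $v$.

For a vertex that is not heavy we use Lindeberg's replacement method. Below, $\kappa_1,\kappa_2,\kappa_3$ depend only on $c$. For $\nu>0$ let $\phi_\nu(Y):=\E\phi(Y+\nu G)$, so that $|\phi_\nu-\phi|\le\nu$. Placing one derivative on $\phi$ and two on the Gaussian density on $\MM$ bounds the third derivative of $\phi_\nu$ by $\kappa_1\nu^{-2}$.

Replace the summands $B_{v,r}\rho(\sigma_r)$ by $B_{v,r}G_r$, one at a time. By \eqref{eq:moments} their first two moments agree. Their third absolute moments are at most $\kappa_2\|B_{v,r}\|^3$. Taylor's theorem gives
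\[
\mathrm{err}_v\le2\nu+\kappa_3\nu^{-2}\sum_r\|B_{v,r}\|^3\le2\nu+\kappa_3\nu^{-2}\theta\beta_v^2 .
\]
Take $\nu=\theta^{1/3}$ and average over $v$. For the heavy vertices use Step 3 and the Cauchy--Schwarz inequality. We obtain
\[
\E_v\,\mathrm{err}_v\le(2+\kappa_3)\theta^{1/3}+2\sqrt{2\theta}.
\]
Choose $\theta$ so that the right side is at most $\delta$. Then $B:=B_v$, with $v$ uniform, satisfies $\E\|B\|^2=1$ and \eqref{eq:gauss}. This is the Gaussian case.
\end{proof}

\end{document}
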